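# Random Projections Decide When Randomly Initialised Halfspaces Generalise

Claude

*Autonomous unpublished manuscript*

## Abstract

The data-complexity of Kabán (2019) contains an infimum over classifiers that see only a random projection of the input. For halfspaces, let $\bar k$ be the expected number of random directions after which this infimum vanishes on the training set. We ask what $\bar k$ says about halfspaces trained on the unprojected data. It does not control all consistent halfspaces, but it decides whether those close to a Gaussian initialisation all generalise. For every input density in dimension above the sample size $N$, their worst error lies, in expectation, between constant multiples of $\bar k/N$ and $\sqrt{\bar k/N}$. The upper bound comes from a new uniform analysis of the 0-1 loss that involves neither margin nor dimension: within distance $r\ge1$ of a standard Gaussian vector, the generalisation gap is $O((r^2/N)^{1/3})$, and this rate is optimal. We also show that $\bar k$ is, up to constants, the squared norm of the Gaussian centre of mass of the version space.

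## Introduction

We study linear classification with the 0-1 loss when the dimension exceeds the sample size. Worst-case bounds are empty in this regime, so any guarantee has to come from favourable structure in the data.

Kabán (2019) proposed to detect such structure by asking how well a classifier can be mimicked from a random projection of its inputs; see also (Kabán and Reeve 2024). Her data-complexity takes an infimum over all low dimensional mimics. In her treatment of halfspaces the infimum is replaced by one particular mimic, the projected weight vector, and the outcome is a condition on margins. The infimum itself can be far smaller. For a consistent halfspace it is zero as soon as the projected sample is linearly separable.

What does the dimension at which this happens tell us about algorithms that never project the data? We show that it governs the consistent halfspaces lying near a random initial weight vector. For all of these to generalise, it is necessary and sufficient that the sample stays separable in a number of random dimensions that is small compared to its size.

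Our main tool is a count of the dichotomies realised in a ball around a Gaussian vector. We first turn this count into a generic bound, and then apply it to concrete learners and examine its tightness.

## Framework

### Notations and Problem Setup

Let $(x,y)$ follow an unknown distribution on $\mathbb R^d\times\{-1,1\}$, and write $z=yx$. The sample $z_1,\dots,z_N$ consists of independent copies of $z$. For $h\in\mathbb R^d$,

$$\mathrm{err}(h)=\Pr\{h^Tz\le0\},\qquad \widehat{\mathrm{err}}(h)=\frac1N\sum_{n=1}^N\mathbb 1(h^Tz_n\le0).$$

The version space is the open cone $V=\{h:\widehat{\mathrm{err}}(h)=0\}$. Its elements are called *consistent*, and the sample is *separable* if $V\neq\emptyset$.

The initial weight vector $\xi\sim N(0,I_d)$ is independent of the sample. For a separable sample, $h^*$ is the point of the closure $\bar V$ nearest to $\xi$, and $\rho=\|h^*-\xi\|$. The letters $c,C$ denote positive absolute constants, whose values may vary.

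### Definitions of Concepts

**Definition 1.** *Let $R_k$ consist of the first $k$ rows of a $d\times d$ standard Gaussian matrix $R$. For a separable sample, let $\kappa$ be the least $k\ge1$ such that $R_kz_1,\dots,R_kz_N$ is separable. The* projection dimension *of the sample is $\bar k=E_R[\kappa]$. Its expectation over samples of size $N$ is denoted $k_N$.*

Thus $\kappa$ is the first dimension at which the innermost infimum in Definition 3 of (Kabán 2019) vanishes for a consistent halfspace.

Separability under random projection is known to have a threshold at the statistical dimension of a cone (Amelunxen et al. 2014; Bandeira, Mixon, and Recht 2014). We need the following consequence of that theory.

**Lemma 2.** *For every separable sample, $\bar k=E_\xi[\rho^2]+\frac12$.*

*Proof.* Let $\Gamma$ be the cone generated by $z_1,\dots,z_N$. It is not a subspace. Let $\nu_j$ be the probability that the projection $\Pi_\Gamma\xi$ lies in the relative interior of a $j$-dimensional face. We use two facts from (Amelunxen et al. 2014, Sec. 5). First, $E\|\Pi_\Gamma\xi\|^2=\sum_jj\nu_j$. Second, by the Crofton formula, a uniformly random subspace of codimension $k\ge0$ meets $\Gamma\setminus\{0\}$ with probability $2(\nu_{k+1}+\nu_{k+3}+\cdots)$. Taking $k=0$ gives $\sum_{j\text{ odd}}\nu_j=\frac12$.

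By Gordan's alternative, $\kappa>k$ exactly when $\ker R_k$ meets $\Gamma\setminus\{0\}$. Hence

$$\bar k=\sum_{k\ge0}\Pr\{\kappa>k\}=2\sum_j\lceil j/2\rceil\nu_j=E\|\Pi_\Gamma\xi\|^2+\tfrac12 .$$

Since $\bar V$ is the polar cone of $-\Gamma$, we have $\rho=\|\Pi_\Gamma(-\xi)\|$. ∎

**Remark 3.** *(i) $\bar k$ lies between $1$ and the rank of the sample, and does not decrease when points are added. (ii) If the $z_n$ have unit norm and margin $\theta$, then $\bar k\le C\log(2N)/\theta^2$.*

For (ii), move $\xi$ a distance $\max_n|\xi^Tz_n|/\theta$ in the direction that attains the margin.

The projection dimension can be small without low rank or a margin. Consider

$$z=(\epsilon,\ \tau,\ \tau e_j),\tag{1}$$

where $\epsilon$ is a random sign, $e_j$ is a random standard basis vector of $\mathbb R^{d-2}$, and $\tau>0$ is tiny. Every unit vector has margin at most $2\tau$ on half of this distribution. Yet $\xi$ enters $\bar V$ if we set its first coordinate to zero and its second to the largest absolute value of the at most $N$ further coordinates used by the sample. So $\bar k\le C\log(2N)$ for all $d$ and $\tau$.

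The same example shows that $\bar k$ cannot control all of $V$. Take $h=(0,0,s)$, with $s_j=1$ on the sampled indices and $s_j=-1$ elsewhere. This is consistent and has error at least $1-N/(d-2)$. We therefore single out part of the version space.

**Definition 4.** *The* local version space *is $W=\{h\in V:\|h-\xi\|\le2\rho+1\}$.*

We shall see that standard algorithms started at $\xi$ end in $W$.

## Generic Bound

**Theorem 5.** *For any $d$, any distribution and any $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$ over $\xi$ and the sample.*

*(i) For all $h\in\mathbb R^d$,*

$$|\mathrm{err}(h)-\widehat{\mathrm{err}}(h)|\le C\left(\frac{\|h-\xi\|^2+\log(2/\delta)}{N}\right)^{1/3}.$$

*(ii) For all consistent $h$,*

$$\mathrm{err}(h)\le\frac{11(\|h-\xi\|+1)}{\sqrt N}+\frac{3\log(1/\delta)}N .$$

The randomness of $\xi$ is essential. Every ball around $\xi$, however small, shatters a basis of $\xi^\perp$ and so has VC dimension at least $d-1$.

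Distance from initialisation is a familiar complexity measure, but the bounds we know use a Lipschitz or margin loss (Nagarajan and Kolter 2019; Magen and Shamir 2023). Wasserstein PAC-Bayes bounds also need a regular loss (Amit et al. 2022). For the 0-1 loss, the flipping probability bounds of (Kabán and Durrant 2020) and the sharp margin bounds of (Larsen and Schalburg 2025; Hanneke and Kontorovich 2026) are better when the margin is large. They are uninformative on example (1) as $\tau\to0$, whereas Theorem 5 does not depend on $\tau$.

The next theorem answers the question of the Introduction.

**Theorem 6.** *If the sample is almost surely separable, then*

$$E\sup_{h\in W}\mathrm{err}(h)\le47\sqrt{k_N/N}.$$

*If $x$ has a density and $N<d$, then also*

$$E\sup_{h\in W}\mathrm{err}(h)\ \ge\ E\,\mathrm{err}(h^*)=\frac{k_{N+1}-1/2}{N+1}\ \ge\ \frac{k_N}{4N}.$$

So, along any sequence of problems with densities and $N<d$, the worst error in $W$ tends to zero in expectation **if and only if** $k_N/N\to0$. The upper bound has the form of the term $\sqrt{k/N}$ in Theorem 6 of (Kabán 2019), with $k$ now determined by the infimum. It also holds conditionally on the observed value of $\bar k$, in the sense of a data-dependent bound: Gaussian concentration gives $\rho\le\sqrt{\bar k}+\sqrt{2\log(1/\delta)}$ with probability $1-\delta$, which can be inserted in Theorem 5(ii).

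Both theorems rest on the following analogue of the function counting theorem of (Cover 1965).

**Lemma 7.** *Fix $r>0$ and any $z_1,\dots,z_n\in\mathbb R^d$. Let $\mathcal J$ be the family of error sets $\{i:h^Tz_i\le0\}$ over all $h$ with $\|h-\xi\|\le r$. Then, for $0<p<1$,*

$$E|\mathcal J|\le2\exp\big(\tfrac32(rn)^{2/3}\big),\tag{2}$$

$$E\sum_{J\in\mathcal J}(1-p)^{|J|}\le2\exp\big(r\sqrt{2n/p}\big).\tag{3}$$

*If the points are linearly independent, then $E|\mathcal J|=\sum_{j=0}^n\binom nj\Pr\{\chi_j^2\le r^2\}$.*

Counting cells by their nearest faces goes back to (Klivans and Swartz 2011; Kabluchko 2023). The exact formula also follows from those results and the Steiner formula of (McCoy and Tropp 2014). Our proof of (3) adapts the halving argument of (Seidel 1995) and the sampling method of (Clarkson and Shor 1989).

*Proof of Lemma 7.* Suppose first that the points are linearly independent. For $B\subseteq\{1,\dots,n\}$ write

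$$\xi=u_B+v_B,\qquad u_B=\sum_{i\in B}c_i^Bz_i,\qquad v_B\perp z_i\ \text{ for }i\in B .$$

The vectors $u_B$ and $v_B$ are independent, and $\|u_B\|^2\sim\chi^2_{|B|}$. Almost surely $c_i^B\ne0$ for $i\in B$, and $v_B^Tz_i\neq0$ for $i\notin B$. Put

$$P_B=\{i\in B:c_i^B>0\},\qquad Q_B=\{i\notin B:v_B^Tz_i<0\}.$$

The vectors with error set $J$ form a nonempty set, whose closure is

$$K_J=\{h:h^Tz_i\le0\text{ for }i\in J,\ \ h^Tz_i\ge0\text{ for }i\notin J\}.$$

Let $h$ be the point of $K_J$ nearest to $\xi$, and let $B=\{i:h^Tz_i=0\}$. The optimality conditions say that $\xi-h=\sum_{i\in B}c_iz_i$, with $c_i\ge0$ for $i\in J$ and $c_i\le0$ otherwise. Therefore

$$h=v_B,\qquad \mathrm{dist}(\xi,K_J)=\|u_B\|,\qquad J=P_B\cup Q_B.\tag{4}$$

So $J\mapsto B$ is injective, and hence is a bijection of the subsets of $\{1,\dots,n\}$. Almost surely, $J\in\mathcal J$ exactly when $\|u_B\|\le r$. This proves the exact formula.

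For any $s>0$, Markov's inequality gives

$$\Pr\{\chi_j^2\le r^2\}\le e^{r^2/(2s^2)}(1+s^{-2})^{-j/2}\le e^{r^2/(2s^2)}s^j .$$

Thus $E|\mathcal J|\le\exp(r^2/(2s^2)+sn)$. Taking $s=(r^2/n)^{1/3}$ proves (2) without the factor 2.

For (3), we use $|J|\ge|Q_B|$ and the independence of $u_B$ and $v_B$:

$$E\sum_{J\in\mathcal J}(1-p)^{|J|}\le e^{r^2/(2s^2)}\sum_Bs^{|B|}E(1-p)^{|Q_B|}.$$

Put $t=s/p$. By symmetry $E|P_B|=|B|/2$, so Jensen's inequality gives $t^{|B|}\le E\,t^{2|P_B|}$. Since $P_B$ and $Q_B$ are independent, the last sum is at most

$$E\sum_Bt^{2|P_B|}\,p^{|B|}(1-p)^{|Q_B|}=E_\xi E_I\sum_{B\subseteq I:\ Q_B\cap I=\emptyset}t^{2|P_B|},$$

where $I$ contains each index independently with probability $p$.

Now apply the bijection (4) to the points indexed by $I$. It shows that the sets $B$ in the inner sum have pairwise distinct $P_B\subseteq I$. So the inner sum is at most $(1+t^2)^{|I|}$, whose mean is $(1+pt^2)^n\le e^{ns^2/p}$. Taking $s^2=r\sqrt{p/(2n)}$ proves (3) without the factor 2.

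For arbitrary points, consider the linearly independent vectors $(z_i,-\eta,\eta^2e_i)\in\mathbb R^{d+1+n}$. Extend $\xi$ to a standard Gaussian vector $(\xi,\xi_0,\xi')$, and extend $h$ to $(h,\xi_0,\xi')$. Their distance is unchanged, and the inner products become $h^Tz_i-\eta\xi_0+\eta^2\xi_i'$. If $\xi_0>0$, every member of $\mathcal J$ is therefore an error set of the new configuration for all small $\eta>0$. This event has probability $\frac12$ and is independent of $\xi$. Fatou's lemma gives (2) and (3). ∎

*Proof of Theorem 5(ii).* Fix integers $r,m\ge1$. Let $A$ be the event that some consistent $h$ with $\|h-\xi\|\le r$ has $\mathrm{err}(h)\ge m/N$. Such an $h$ makes at least $m$ errors on an independent ghost sample of size $N$ with probability at least $\frac12$.

Swap each sample point with its ghost independently with probability $\frac12$. A given error set $J$ of the $2N$ points then falls entirely in the ghost half with probability at most $2^{-|J|}$. By (3) with $n=2N$ and $p=\frac14$,

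$$\Pr(A)\le2E\sum_{J\in\mathcal J,\,|J|\ge m}2^{-|J|}\le2(\tfrac23)^m\,E\sum_{J\in\mathcal J}(\tfrac34)^{|J|}\le4(\tfrac23)^me^{4r\sqrt N}.$$

This is at most $\delta2^{-r}$ for $m=\lceil\frac52(4r\sqrt N+\log(2^{r+2}/\delta))\rceil$, and then $m\le10r\sqrt N+7r+3\log(1/\delta)$. We may assume $\sqrt N\ge11$, since otherwise the claim is trivial, so $7r\le r\sqrt N$. Take a union bound over $r$, and use $r=\lfloor\|h-\xi\|\rfloor+1$ for each $h$. ∎

*Proof of Theorem 5(i).* Fix $r\ge1$ and the sample, and let $\mathcal J$ be as in Lemma 7. For $0<\varepsilon\le1$, let $M(\varepsilon)$ be the largest size of a subfamily of $\mathcal J$ whose members differ pairwise in more than $\varepsilon N$ points.

Following (Dudley 1978), draw $n$ sample points uniformly with replacement. Two members of such a subfamily agree on all of them with probability at most $e^{-\varepsilon n}$. The number of distinct traces is the sum, over members, of the reciprocal of the number of members with the same trace. By Jensen's inequality, its mean given $\xi$ is at least

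$$\frac{M(\varepsilon)}{1+M(\varepsilon)e^{-\varepsilon n}}\ge\tfrac12\min\{M(\varepsilon),e^{\varepsilon n}\}.$$

Applying (2) to the drawn points, we get for every integer $n\ge27r^2/\varepsilon^3$,

$$\Pr{}_\xi\{\log M(\varepsilon)\ge\varepsilon n\}\le4\exp\big(\tfrac32(rn)^{2/3}-\varepsilon n\big)\le4e^{-\varepsilon n/2}.$$

Summing this tail yields $E_\xi\log M(\varepsilon)\le40r^2/\varepsilon^2$.

We now chain through maximal packings at scales $2^{-l}$, $l=0,\dots,L$. The first packing is a single set. At level $l$ there are at most $M(2^{-l})^2$ links, each supported on at most $3\cdot2^{-l}N$ points. The final remainder is supported on at most $2^{-L}N$ points. For independent random signs $\sigma_i$, the subgaussian maximal inequality gives

$$E\sup_{J\in\mathcal J}\Big|\frac1N\sum_{i\in J}\sigma_i\Big|\le\frac1{\sqrt N}+2^{-L}+\sum_{l=1}^LE\sqrt{\frac{6\cdot2^{-l}\log(2M(2^{-l})^2)}N}\le2^{-L}+\frac{Cr2^{L/2}}{\sqrt N}.$$

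Let $\Delta(\xi,r)$ be the mean over samples of $\sup_{\|h-\xi\|\le r}|\mathrm{err}(h)-\widehat{\mathrm{err}}(h)|$. Symmetrisation, with $2^{-L}$ of order $(r^2/N)^{1/3}$, gives

$$E_\xi\,\Delta(\xi,r)\le C(r^2/N)^{1/3}.$$

This is trivially true when $r^2>N$.

By Markov's inequality, the set $\{\xi':\Delta(\xi',2r)\le2C(4r^2/N)^{1/3}\}$ has Gaussian measure at least $\frac12$. By Gaussian isoperimetry, $\xi$ is within distance $r$ of one of its points $\xi'$, except with probability $e^{-r^2/2}$. In that case $\Delta(\xi,r)\le\Delta(\xi',2r)$. Given $\xi$, McDiarmid's inequality shows that the supremum exceeds $\Delta(\xi,r)+r/\sqrt N$ with probability at most $e^{-2r^2}$.

Hence the supremum is at most $C(r^2/N)^{1/3}$, except with probability $2e^{-r^2/2}$. Take a union bound over $r_i^2=2\log(2^{i+1}/\delta)$, $i\ge1$. Every $h$ lies in one of these balls with $r_i^2\le\|h-\xi\|^2+2\log(4/\delta)$. ∎

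*Proof of Theorem 6.* Integrating the tail in Theorem 5(ii) gives

$$E\sup_{h\in V}\Big[\mathrm{err}(h)-\frac{11(\|h-\xi\|+1)}{\sqrt N}\Big]\le\frac3N.\tag{5}$$

Thus $E\sup_W\mathrm{err}\le22(E\rho+1)/\sqrt N+3/N$. Since $E\rho\le\sqrt{k_N}$ and $k_N\ge1$, the upper bound follows.

For the identity we use the leave-one-out argument for support vectors (Vapnik 1998). Take $N+1$ points, which are almost surely linearly independent. Let $B$ correspond to $J=\emptyset$ in (4), so that $P_B=Q_B=\emptyset$ and $h^*=v_B$. Let $h^*_{-i}$ be computed without $z_i$.

If $i\notin B$, then (4) for the remaining points gives $h^*_{-i}=v_B$, which classifies $z_i$ correctly. If $i\in B$, then $h^*_{-i}$ errs on $z_i$. Otherwise it would be feasible for all the points and so equal to $v_B$. But $\xi-h^*_{-i}$ lies in the span of the other points, contradicting $c^B_i\ne0$. By exchangeability, the expected error of $h^*$ trained on $N$ points is $E|B|/(N+1)$.

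For each fixed $B$, the event $P_B=Q_B=\emptyset$ depends only on $v_B$ and the direction of $u_B$. It is therefore independent of $\|u_B\|^2\sim\chi^2_{|B|}$. Hence $E|B|=E\rho^2=k_{N+1}-\frac12$, which is at least $k_N/2$.

Finally, $h^*\ne0$ almost surely because $N<d$. The function $\mathrm{err}$ is continuous away from $0$, and $h^*$ is a limit of points of $W$. So $\sup_W\mathrm{err}\ge\mathrm{err}(h^*)$. ∎

## Examples

### The Perceptron and Gradient Flow

Normalise the points to unit length, which does not affect any error. Let $\theta=\max_{\|a\|=1}\min_na^Tz_n>0$ be the margin of the sample.

**Theorem 8.** *Started at $\xi$, each of the following algorithms stops at a point of $W$, and hence has expected error at most $47\sqrt{k_N/N}$:*

*(i) the perceptron $h\leftarrow h+\eta z_n$, applied to misclassified points in any order, with any step size $0<\eta\le\theta$;*

*(ii) gradient flow on $F(h)=\sum_ne^{-\beta h^Tz_n}$, with any $\beta\ge2\log(4N)/\theta$, stopped once $F\le\frac12$.*

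After rescaling, both conditions say that the random initialisation is large enough. Since Theorem 5 is uniform, $\eta$ and $\beta$ may depend on the data. The margin affects the running time, but it does not enter the error bound. On example (1), both algorithms have error $O(\sqrt{\log(2N)/N})$ for every $d$ and $\tau$.

*Proof of Theorem 8.* We use the monotonicity argument of (Motzkin and Schoenberg 1954). Let $a$ attain the margin and put $v=h^*+a/2$. Then $v^Tz_n\ge\theta/2$ for all $n$, and $\|v-\xi\|\le\rho+\frac12$. If the distance to $v$ never increases, the algorithm stays within $2\rho+1$ of $\xi$.

A perceptron update changes $\|h-v\|^2$ by $2\eta(h-v)^Tz_n+\eta^2\le-\eta\theta+\eta^2\le0$. With $h^*+a$ in place of $v$, the same calculation gives a decrease of at least $\eta^2$ per update, so the algorithm stops.

For the flow, $F(v)\le\frac14$. While $F(h)>\frac12$, convexity gives $\frac{d}{dt}\frac12\|h-v\|^2\le F(v)-F(h)\le-\frac14$. So the flow stops, and $F(h)\le\frac12$ implies that $h$ is consistent. ∎

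### A Uniformly Random Consistent Halfspace

Let $h_G$ be a standard Gaussian vector conditioned on $V$, so that its direction is uniform on the version space. Let $b=E[h_G]$ be its centre of mass. Such classifiers are analysed under specific data models in (Theisen, Klusowski, and Mahoney 2021; Chen and El Alaoui 2026). The distribution-free bound of (McAllester 1999) depends on the logarithm of the volume of $V$, which diverges in example (1) as $\tau\to0$.

**Theorem 9.** *For every separable sample, $h_G$ and $\xi$ can be coupled so that*

$$\bar k-\tfrac12\ \le\ E\|h_G-\xi\|^2\ \le\ 2\|b\|^2\ \le\ 8(\bar k-\tfrac12).$$

*Consequently, if the sample is almost surely separable, $E\,\mathrm{err}(h_G)\le47\sqrt{k_N/N}$.*

In particular, the projection dimension can be read off, up to constants, from the centre of mass alone.

*Proof of Theorem 9.* The first inequality holds for any coupling, by Lemma 2.

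Since $V$ is convex, the contraction theorem of (Caffarelli 2000) provides a 1-Lipschitz gradient $T$ of a convex function such that $h_G=T(\xi)$ has the required law. Thus $0\preceq\nabla T\preceq I$ almost everywhere. Since $V$ is a cone, $E\|h_G\|^2=d$. Gaussian integration by parts and the Poincaré inequality give

$$E[\xi^TT(\xi)]=E\,\mathrm{tr}\nabla T\ge E\|\nabla T\|_{Fro}^2\ge d-\|b\|^2 .$$

This is the second inequality.

For the third, fix $u\in\mathbb R^d$, let $\Phi$ be the standard normal distribution function, and put

$$F(h)=\|\Pi_{\bar V}(h-u)\|^2,\qquad G(h)=\prod_n\Phi(h^Tz_n/\eta).$$

The gradient $\nabla F(h)=2\Pi_{\bar V}(h-u)$ lies in $\bar V$, and $\nabla G$ is a nonnegative combination of the $z_n$. As in (Pitt 1982), Gaussian interpolation with an independent copy $\xi'$ gives

$$\mathrm{Cov}(F(\xi),G(\xi))=\int_0^1E\big[\nabla F(\xi)^T\nabla G(t\xi+\sqrt{1-t^2}\,\xi')\big]\,dt\ge0 .$$

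Letting $\eta\to0$ yields $EF(h_G)\ge EF(\xi)$. Now $F(h_G)\le\|h_G-u\|^2$, while $F(\xi)=\|\xi-u\|^2-\mathrm{dist}(\xi-u,V)^2$. With $\alpha^2=E\rho^2$, expanding the squares gives

$$2b^Tu\le E\,\mathrm{dist}(\xi-u,V)^2\le(\alpha+\|u\|)^2 .$$

Choosing $u=\alpha b/\|b\|$ gives $\|b\|\le2\alpha$, as required. The error bound follows from (5). ∎

### Two Hard Distributions

One might expect a ball of radius $r$ to behave like a random subspace of dimension $r^2$. It is in fact richer, both with and without consistency.

**Theorem 10.** *(i) Let $1\le r^2\le N$, and let $z$ be uniform on the standard basis of $\mathbb R^{2N}$. Then*

$$E\sup_{\|h-\xi\|\le r}|\mathrm{err}(h)-\widehat{\mathrm{err}}(h)|\ge c\,(r^2/N)^{1/3}.$$

*(ii) For infinitely many $N$, there is a separable distribution with $k_N\le6$ and*

$$E\sup_{h\in W}\mathrm{err}(h)\ge c\,e^{c\sqrt{\log N}}/N .$$

Part (i) shows that the rate in Theorem 5(i) is optimal. Part (ii) shows that the upper bound of Theorem 6 cannot be lowered to $k_N/N$ times any power of $\log N$.

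*Proof of Theorem 10.* (i) Put $t=(r^2/N)^{1/3}$, so that $t\le1\le tN$. The number of coordinates with $|\xi_i|\le t/2$ is binomial with mean at least $0.7tN$. By the Paley–Zygmund inequality, with probability at least $c$ there is a set $T$ of such coordinates with $tN/3\le|T|\le tN$. Replacing each of them by either of $\pm t/2$ moves $\xi$ by at most $\sqrt{t^3N}=r$.

If $N_i$ counts the occurrences of $e_i$ in the sample, then

$$\mathrm{err}(h)-\widehat{\mathrm{err}}(h)=\sum_i\mathbb 1(h_i\le0)\Big(\frac1{2N}-\frac{N_i}N\Big).$$

Each bracket has absolute value at least $1/(2N)$. So two choices of signs on $T$ give values at least $t/6$ apart.

(ii) Let $D$ be large, $q=2^{6D}$ and $N=q^D/4$. Take the $q$-ary tree of depth $D$, whose nodes are words over $\{1,\dots,q\}$. Give each internal node $u$ its own block of five coordinates, and read that block of $h$ as the coefficients of a polynomial $p_u$ of degree at most four. For a leaf $t=(t_1,\dots,t_D)$, define $z_t$ by

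$$h^Tz_t=\sum_{l=1}^D\eta^{\,l-1}p_{(t_1,\dots,t_{l-1})}(t_l).$$

Let $z$ be uniform over the leaves. As $\eta\to0$, the points converge to a separable configuration in the root block, on which $R_5$ is almost surely invertible. Since $\kappa\le d$, bounded convergence gives $k_N\le6$ for small $\eta$.

Select the root, and recursively select two children of every selected internal node. If the children are internal, require their blocks of $\xi$ to have norm at most $2^{-D}/4$. Each child qualifies independently with probability at least $c2^{-5D}$. If the children are leaves, require them to be absent from the sample. The $q$ siblings receive a binomial number of sample points with mean $q/4$. By Chernoff bounds, each selection fails with probability at most $e^{-c2^D}$, so all succeed with probability at least $\frac12$. Independently, the root block of $\xi$ has norm at most $\frac14$ with probability at least $c$.

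On these events, form $h$ from $\xi$ as follows. At each selected internal node, with selected children $s'$ and $s''$, replace the block by the positive multiple of $(s-s')^2(s-s'')^2$ whose coefficient vector has norm $2^{-D}/4$. Then

$$\|h-\xi\|^2\le\tfrac14+2^D(2^{-D}/2)^2\le1 .$$

The $2^D$ selected leaves have $h^Tz_t=0$. They are errors, and none is in the sample. For any other leaf, the first nonzero term of $h^Tz_t$ occurs where its path leaves the selected tree, and this term is positive.

The vector $h$ does not depend on $\eta$. So for small enough $\eta$, with probability at least $c$, it lies in $W$ and has $\mathrm{err}(h)\ge2^D/(4N)$. Since $6D^2=\log_2(4N)$, the claim follows. ∎

## Conclusions

For halfspaces, the infimum in the data-complexity has an exact meaning in the original space. The expected dimension at which it vanishes is the mean squared distance from a Gaussian vector to the version space, plus one half. This dimension determines the expected error of the nearest consistent halfspace exactly. It also decides whether all consistent halfspaces at a comparable distance generalise, with no condition on margins.

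The cube-root rate of the uniform bound is optimal. For consistent halfspaces a gap remains: we proved an upper bound of order $\sqrt{k_N/N}$ and ruled out $k_N\,\mathrm{polylog}(N)/N$, but we have not determined the optimal rate between the two.
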